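# The minimax rate for testing additivity in nonparametric multiple regression with unknown design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for additivity of a regression function of $d\ge2$ covariates whose density is only known to be bounded above and away from zero. The additive components have Hölder smoothness $s_1\le\dots\le s_d$, and the interaction has smoothness $\beta\ge d/4$. We prove that the smallest uniformly detectable $L^2$-distance from additivity is $n^{-2/\Gamma+o(1)}$, where

$$\Gamma=\max\Big\{4+\frac d\beta,\ \ \frac1{s_1}+2+\frac1{2\beta},\ \ \frac1{s_1}+\frac d\beta,\ \ \frac1{s_1}+\frac1{s_2}\Big\}.$$

Only the first term is present when the design density is known. The optimal test learns from the covariates the directions in which a rough component can imitate an interaction. For an open set of smoothness parameters, every test whose level holds conditionally on the covariates loses a power of $n$. The results extend to components depending on groups of covariates, provided the roughest one has smoothness at most $\min(1,\beta)$.

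**Key words:** Additive model, Ancillarity, Goodness-of-fit, Minimax testing, Nonparametric regression, Random design.

## 1 Introduction

Additivity is the most common way to avoid the curse of dimensionality in regression, so it matters how well this assumption can be checked. Consider $n$ independent observations from the model

$$Y=m(X)+\sigma(X)\varepsilon,\tag{1.1}$$

where $X\in[0,1]^d$ has an unknown density $p$. Split $x=(x^{(1)},\dots,x^{(q)})$ into $q\ge2$ groups of dimensions $d_1,\dots,d_q$. Call a function additive if it is a sum of functions of single groups; the usual additive model has all $d_j=1$. Let $\delta(m)$ be the distance in $L^2([0,1]^d)$ from $m$ to the additive functions. We want to test

$$H_0:\delta(m)=0\qquad\text{against}\qquad H_1:\delta(m)\ge\rho,\tag{1.2}$$

with $\rho$ as small as possible.

Tests for additivity were proposed by Gozalo and Linton (2001) and Dette and von Lieres und Wilkau (2001), among others. Our starting point is Neumeyer and Van Keilegom (2008), who compare two residual distribution functions and obtain power against alternatives of order $n^{-1/2}$ in any dimension. Their result concerns one direction at a time. It also requires a number of derivatives of $m$, $\sigma$ and $p$ that grows with $d$. This leaves the question of what can be guaranteed in all directions at once, and of how much regularity is needed.

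In the white noise model the answer is due to Abramovich, De Feis and Sapatinas (2009). For interactions of smoothness $\beta$ the rate is $n^{-2\beta/(4\beta+d)}$, as for a simple hypothesis [Ingster (1993)]. Related results for uniform random design are given by Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013). In those settings the additive part can be projected out exactly. Under an unknown design it cannot. Rough nuisance functions and unknown designs have mainly been studied in estimation problems; see Wahl (2014) for additive components, and Robins et al. (2008, 2009), Kennedy et al. (2024) and Aronow and Lopatto (2026) for various functionals. We know of no sharp result for (1.2) that allows components of arbitrary smoothness under an unknown design.

Let the $j$th component have smoothness $s_j$, put $\nu_j=d_j/s_j$, and number the groups so that $\nu_1\ge\dots\ge\nu_q$. Suppose that $\beta\ge d/4$, and that $d_1=1$ or $s_1\le\min(1,\beta)$. We show that the minimax rate for (1.2) is $n^{-2/\Gamma+o(1)}$, where

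$$\Gamma=\max\Big\{4+\frac d\beta,\ \ \nu_1+2+\frac{d_1}{2\beta},\ \ \nu_1+\frac d\beta,\ \ \nu_1+\nu_2\Big\}.\tag{1.3}$$

No smoothness of $p$, $\sigma$ or the error distribution is assumed.

The test takes differences of neighbouring responses, an idea used by Yatchew (1997) and Robins et al. (2008). The new point is that a rough component can imitate an interaction only in directions singled out by the design. There are few such directions, and they can be estimated without estimating $p$. Very close pairs of observations, which are scarce, are therefore needed only in these directions. This is related in spirit to spectral deconfounding in linear models [Ćevid, Bühlmann and Meinshausen (2020)].

Section 2 constructs the test, Section 3 shows that its exponent is optimal, and Section 4 treats conditional tests. The proofs are collected in the Appendix.

## 2 Estimation of the distance from additivity

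Write $x=(u,v)$ with $u=x^{(1)}$. If $d_1=1$ and $s_1>1/2$, replace $s_1$ by $1/2$; this does not change $\Gamma$. Put

$$\theta=(n^{-1}\log^2n)^{2/\Gamma}.$$

Piecewise polynomials below have a fixed degree, at least $\max(\beta,s_1,\dots,s_q)$, in each coordinate. Let $W$ consist of the piecewise polynomials on a regular grid of mesh $\asymp\theta^{1/\beta}$ that are orthogonal in $L^2([0,1]^d)$ to all additive functions. For $j\ge2$, let $V_j$ consist of the piecewise polynomials in $x^{(j)}$ with integral zero, on a regular grid of mesh $\asymp\theta^{1/\min(s_j,\beta)}$. These spaces are mutually orthogonal. Stack orthonormal bases of $W,V_2,\dots,V_q$, in this order, into a vector $\phi(x)\in\mathbb R^J$, and let $D=\dim W$. Then

$$D\asymp\theta^{-d/\beta},\qquad J\asymp\theta^{-d/\beta}+\theta^{-\nu_2},\qquad\int\phi(u,v)\,dv=0.$$

Let $k_0$ and $k_1$ be the smallest powers of $2^{d_1}$ that are at least $n$ and $\max(n,\theta^{-\nu_1})$, respectively. The powers $k$ of $2^{d_1}$ in $[k_0,k_1]$ are called *levels*. Put

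$$k^-=2^{-d_1}k,\qquad N_k=n^2/k,\qquad a_k=k^{-1/\nu_1}.$$

At level $k$, divide the range of $u$ into $k$ dyadic cubes. This divides $[0,1]^d$ into $k$ slabs.

Take three disjoint subsamples whose sizes are independent Poisson variables with mean $n/4$. A *pair* at level $k$ is formed whenever a slab contains exactly two observations $(X,Y),(X',Y')$ of a subsample. Write $\tilde Y=Y-Y'$, and $\tilde f=f(X)-f(X')$ for a function $f$. Summing over the pairs at level $k$ of the first subsample, define

$$\widehat\Sigma_k=N_k^{-1}\sum\tilde\phi\tilde\phi^t,\qquad\widehat\gamma_k=A_k\,N_k^{-1}\sum\tilde\phi\,\tilde Y,\tag{2.1}$$

where $A_k$ consists of the first $D$ rows of $\widehat\Sigma_k^{-1}$. This is a least squares estimator of the interaction. Fine levels have small bias but few pairs.

The covariates of the third subsample are used to locate the bias. Summing over its pairs at level $l$, define

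$$\widehat C_l=\frac1{2N_l}\sum\big\{\phi(X)\phi(X')^t+\phi(X')\phi(X)^t\big\},\qquad\widehat B_k=\sum_{l>k}a_l^2A_k\widehat C_lA_k^t.\tag{2.2}$$

Let $\mathcal E_k$ be spanned by the eigenvectors of $\widehat B_k$ with eigenvalues above $\theta^2\log^3n$. Put $\mathcal F_k=\sum_{l\ge k}\mathcal E_l$ and $\mathcal F_{k_0^-}=\mathbb R^D$, and let $Q_k$ be the orthogonal projection onto $\mathcal F_{k^-}\cap\mathcal F_k^\perp$. Since $\mathcal F_{k_1}=\{0\}$, the $Q_k$ sum to the identity. Define

$$\widehat\gamma=\sum_kQ_k\widehat\gamma_k.$$

Construct $\widehat\gamma'$ in the same way, with the second subsample in place of the first, and set

$$T_n=\widehat\gamma^{\,t}\widehat\gamma'.\tag{2.3}$$

Put $T_n=0$ if the three sizes add up to more than $n$, or if a required inverse does not exist.

Let $\|\cdot\|_s$ denote the Hölder norm of order $s$, based on derivatives up to order $\lceil s\rceil-1$. Our conditions involve fixed constants $c_0>1$ and $L>0$.

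- **(C1)** $c_0^{-1}\le p\le c_0$ on $[0,1]^d$.
- **(C2)** $\varepsilon$ is independent of $X$, $E\varepsilon=0$, $E\varepsilon^2=1$, and $0<\sigma\le1$.
- **(C3)** $m(x)=\sum_jg_j(x^{(j)})+r(x)$, with $\|g_j\|_{s_j}\le L$ and $\|r\|_\beta\le L$.
- **(C4)** $\beta\ge d/4$.
- **(C5)** $d_1=1$ or $s_1\le\min(1,\beta)$.

Condition (C5) is automatic for the usual additive model. Uniform statements refer to all models satisfying (C1)–(C3).

**Theorem 2.1** *Assume (C1)–(C5), and let $t_n=\theta(\log n)^{5/2}$. Then, uniformly,*

$$T_n=\delta^2(m)+O_P\big(t_n\delta(m)+t_n^2\big).$$

**Corollary 2.2** *Assume (C1)–(C5), and reject $H_0$ when $T_n>\theta^2\log^6n$. The rejection probability tends to zero uniformly under $H_0$, and to one uniformly over $\delta(m)\ge n^{-2/\Gamma}\log^4n$.*

The test uses the smoothness indices, but not $c_0$ or $L$. It requires only least squares fits and eigendecompositions.

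## 3 Optimality of the test

Define the minimax risk

$$R_n(\rho)=\inf_\varphi\Big\{\sup_{\delta(m)=0}E\varphi+\sup_{\delta(m)\ge\rho}E(1-\varphi)\Big\},$$

where $\varphi$ ranges over all tests and the suprema are taken under (C1)–(C3).

**Theorem 3.1** *Assume (C4). Then $R_n(n^{-2/\Gamma-\eta})\to1$ for every $\eta>0$. This remains true if it is known that $\sigma\equiv1$ and that $\varepsilon$ is standard normal.*

Together with Corollary 2.2, and by comparing the terms of (1.3), this gives the following.

**Corollary 3.2** *Assume (C4) and (C5). The minimax separation rate is $n^{-2/\Gamma+o(1)}$. Its exponent equals the white noise exponent $2\beta/(4\beta+d)$ if and only if*

$$\nu_1\le\min\Big\{4,\ 2+\frac{2d-d_1}{2\beta}\Big\}\qquad\text{and}\qquad\nu_1+\nu_2\le4+\frac d\beta.$$

The last three terms of (1.3) have a simple interpretation. For an interaction of size $\rho$, about $N=n^2\rho^{\nu_1}$ pairs are close enough in $u$ to eliminate $g_1$. These pairs have three tasks.

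1. They must test one direction in each of $\rho^{-d_1/\beta}$ slabs, which needs $N\rho^2\gg\rho^{-d_1/(2\beta)}$.
2. They must find these directions, which needs $N\gg\rho^{-d/\beta}$.
3. They must eliminate $g_2$, which needs $N\gg\rho^{-\nu_2}$.

All four terms matter already for $d=2$. There $\beta=1$ gives $\Gamma=\max\{6,\nu_1+5/2,\nu_1+\nu_2\}$, and $\beta=2/3$ gives $\Gamma=\max\{7,\nu_1+3,\nu_1+\nu_2\}$.

**Remark 3.3** If $p$ is known, the first $D$ coordinates of the average of $\phi(X_i)Y_i/p(X_i)$ estimate the projection of $m$ on $W$ without bias, with covariance matrix of norm $O(n^{-1})$. With $\theta=n^{-2\beta/(4\beta+d)}$, the product of two independent such averages attains the white noise rate for all $s_j>0$. The other three terms of (1.3) are thus entirely due to ignorance of $p$, and they appear however close $c_0$ is to one.

## 4 Conditional tests

The distribution of the covariates does not involve $m$, so it is natural to condition on them. Say that a test has *conditional level $\alpha$* if its rejection probability given $X_1=x_1,\dots,X_n=x_n$ is at most $\alpha$, for all $x_1,\dots,x_n$ and all models in $H_0$.

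**Theorem 4.1** *Assume (C4) and $\nu_1>2+d/(2\beta)$. Let $\eta>0$ and $\rho_n=n^{-3/(\nu_1+4+d/\beta)-\eta}$. In the model (C1)–(C3), all tests $\varphi_n$ of conditional level $\alpha$ satisfy*

$$\limsup_{n\to\infty}\ \inf_{\delta(m)\ge\rho_n}E\varphi_n\le\alpha.$$

Under these assumptions $3/(\nu_1+4+d/\beta)<2\beta/(4\beta+d)$. Hence conditional tests lose a power of $n$ whenever the conditions of Corollary 3.2 also hold. This is the case in a neighbourhood of $(\beta,s_1,s_2)=(1,0.3,1)$ for $d=2$, where the minimax exponent at the centre is $1/3$ and the conditional one is at most $9/28$.

**Remark 4.2** Robins and Ritov (1997) showed that ignoring a *known* design can be costly. Here conditioning is costly although nothing is known about the design beyond (C1).

**Remark 4.3** We do not determine the factor $n^{o(1)}$ in Corollary 3.2, and we do not treat $\beta<d/4$ or unknown smoothness indices. When (C5) fails, only the lower bounds are proved.

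## Appendix: Proofs

Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters, and $n$ is large. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put $D_1=\theta^{-d_1/\beta}$. Under (C4) and (C5), the convention of Section 2 ensures $s_1\le\min(1,\beta)$.

**Lemma A.1** *Assume (C1)–(C5).*

*(i) We have $m(x)=g(u)+\phi(x)^tb+e(x)$ with $\|g\|_{s_1}\lesssim1$ and $\|e\|_\infty\lesssim\theta$. The first $D$ coordinates $\gamma$ of $b$ satisfy $\big||\gamma|-\delta(m)\big|\lesssim\theta$.*

*(ii) For all $x$, all $u$ and every $D\times J$ matrix $A$ with $\|A\|\lesssim1$,*

$$|\phi(x)|^2\lesssim J,\qquad\Big|\int\phi(u,v)p(u,v)\,dv\Big|^2\lesssim D_1,\qquad\int|A\phi(u,v)|^2dv\lesssim D.$$

*(iii) We have $a_{k_1}\le\theta$ and $\sqrt D/n\lesssim\theta^2$. At every level,*

$$J\log^2n\lesssim N_k,\qquad a_k^2\big(J/N_k+\sqrt{D/N_k}\big)\lesssim\theta^2,$$

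*and $a_k\sqrt{D_1}/(\theta N_k)\lesssim\theta^2$ for $k>k_0$.*

**Proof.** (i) The projection onto the orthogonal complement of the additive functions is

$$\Pi f=f-\sum_j\int f\,dx^{(-j)}+(q-1)\int f,$$

where $dx^{(-j)}$ integrates over all groups but the $j$th. It is bounded in supremum norm and maps the piecewise polynomials on the grid of $W$ into $W$. By Taylor approximation of $r$, the function $\Pi m=\Pi r$ is therefore uniformly within $C\theta$ of $W$. The components of $m-\Pi m$ have smoothness $\min(s_j,\beta)$. Centre those with $j\ge2$, approximate them in $V_j$, and call the remaining one $g$.

(ii) The sum of squares of an orthonormal basis at $x$ equals $\sup f(x)^2/\|f\|_2^2$ over the space. For a space of piecewise polynomials this is at most a constant times the number of grid cubes. This proves the first bound, and shows that the first $D$ coordinates of $\phi$ have squared norm $\lesssim D$.

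The other coordinates are orthonormal functions of $v$. Their contribution to the third bound is thus $\lesssim\|A\|_F^2\lesssim D$.

Finally, each $f=z^t\phi$ is, for fixed $v$, a polynomial in $u$ on cubes of volume $\asymp1/D_1$. Hence $\int f(u,v)^2dv\lesssim D_1|z|^2$, and Cauchy–Schwarz gives the second bound.

(iii) We have $\theta^{-\Gamma/2}=n/\log^2n$. The first two claims follow from the definition of $k_1$ and from $\Gamma\ge4+d/\beta$. By (1.3) and (C4), both $\nu_2$ and $d/\beta$ are at most $\min(\Gamma/2,\Gamma-\nu_1)$. Hence $Jk_1\lesssim n^2/\log^2n$, which is the third claim.

The quantity $a_k^2\sqrt{D/N_k}$ is a multiple of a power of $k$. It is $\lesssim\theta^2$ at $k=1$ and at $k=k_1$, and hence in between. Also $a_k^2J/N_k\lesssim\theta^2$ at $k=k_1$. This finishes the proof if there is only one level.

Otherwise $\theta^{-\nu_1}>n$, so that $\nu_1>\Gamma/2>2$ and $k_1\asymp\theta^{-\nu_1}$. Then $a_k^2/N_k$ and $a_k/N_k$ increase with $k$, and it suffices to consider $k=k_1$. There

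$$\frac{a_k\sqrt{D_1}}{\theta N_k}\lesssim n^{-2}\theta^{-\nu_1-d_1/(2\beta)}\le n^{-2}\theta^{2-\Gamma}\le\theta^2.\qquad\square$$

Up to an event of vanishing probability, the three subsamples are independent Poisson processes, and we treat them as such. We use the matrix Bernstein inequality [Tropp (2012)]. For independent centred symmetric matrices $Z_i$ of dimension at most $n$, with $\|Z_i\|\le B$ and $\|\sum EZ_i^2\|\le V$, it gives

$$\Big\|\sum Z_i\Big\|\lesssim\sqrt{V\log n}+B\log n\quad\text{with probability at least }1-n^{-1}.\tag{A.1}$$

Let $E_X$ and $\mathrm{Cov}_X$ be conditional on all covariates in the three subsamples.

**Lemma A.2** *Assume (C1)–(C5). With probability tending to one, uniformly, the following hold at all levels:*

$$\|\mathrm{Cov}_X\widehat\gamma_k\|\lesssim N_k^{-1},\qquad\dim\mathcal E_k\lesssim a_k^2D_1/\theta^2,$$

$$|z^t(E_X\widehat\gamma_k-\gamma)|\lesssim|z|\,\theta\log^2n\quad\text{for all }z\perp\mathcal E_k.$$

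**Proof.** For symmetric $F$, the expectation of $N_k^{-1}\sum F(X,X')$ over the pairs at level $k$ is

$$E_kF=k\sum_Iw_I\int_I\int_IF(x,x')p(x)p(x')\,dx\,dx',\qquad w_I=\tfrac1{32}e^{-nP(X\in I)/4}\asymp1,$$

where $I$ runs over the slabs at level $k$. Different slabs contribute independently. There are $O(\log n)$ levels, so all the bounds below hold simultaneously with probability tending to one.

*The least squares fit.* Each $f=z^t\phi$ has integral zero over each slab. Hence

$$E_k\tilde f^2\asymp k\sum_I\int_I\int_I\tilde f^2\,dx\,dx'=2|z|^2.$$

By (A.1) with $B,V\lesssim J/N_k$, the eigenvalues of $\widehat\Sigma_k$ are $\asymp1$. Thus $\|A_k\|\lesssim1$. Since the pairs at one level are disjoint, the covariance bound follows.

By Chebyshev's inequality there are $\lesssim N_k$ pairs. By Cauchy–Schwarz, $e$ therefore contributes $O(\theta)$ to $E_X\widehat\gamma_k$. Moreover $|\tilde g|\lesssim a_k$, so

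$$E\Big|N_k^{-1}\sum\tilde\phi\tilde g-E_k[\tilde\phi\tilde g]\Big|^2\lesssim a_k^2J/N_k\lesssim\theta^2.$$

Markov's inequality now gives

$$\big|E_X\widehat\gamma_k-\gamma-A_kE_k[\tilde\phi\tilde g]\big|\lesssim\theta\log n.\tag{A.2}$$

*The directions of the bias.* Define the positive semidefinite matrices

$$C_l=l\sum_{I\text{ at level }l}w_I\Big(\int_I\phi p\Big)\Big(\int_I\phi p\Big)^t,\qquad B_k=\sum_{l>k}a_l^2A_kC_lA_k^t.$$

Then $E\widehat C_l=C_l$. Lemma A.1(ii) gives $\operatorname{tr}C_l\lesssim D_1$, and so $\operatorname{tr}B_k\lesssim a_k^2D_1$.

Let $\bar g_l$ be the function obtained by averaging $g$ over the slabs at level $l$. The increment $h=\bar g_l-\bar g_{l^-}$ is constant on these slabs, and $|h|\lesssim a_l$. Let $f=z^tA_k\phi$ and $l>k$. On a slab $I'$ at level $k$,

$$\int_{I'}\int_{I'}\tilde f\tilde h\,p(x)p(x')\,dx\,dx'=2\int_{I'}p\int_{I'}fhp-2\int_{I'}hp\int_{I'}fp.$$

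Since $\int_{I'}p\le c_0/k$, it follows that

$$|E_k[\tilde f\tilde h]|\lesssim a_l\sum_{I\text{ at level }l}\Big|\int_Ifp\Big|\lesssim a_l\,(z^tA_kC_lA_k^tz)^{1/2}.$$

The function $\bar g_k$ cancels in differences at level $k$, and $|g-\bar g_{k_1}|\lesssim\theta$. Summing over $l$ yields

$$|z^tA_kE_k[\tilde\phi\tilde g]|\lesssim(z^tB_kz\,\log n)^{1/2}+\theta|z|.\tag{A.3}$$

*Estimating these directions.* Condition on the first subsample. For a pair of the third, put $y=A_k\phi(X)$, $y'=A_k\phi(X')$ and $Z=(yy'^t+y'y^t)/2$. Then $\|Z\|\lesssim J$ and

$$Z^2\preceq\big(|y'|^2yy^t+|y|^2y'y'^t\big)/2.$$

The last bound in Lemma A.1(ii) gives $\|E_lZ^2\|\lesssim D$. Apply (A.1) with $B\lesssim J/N_l$ and $V\lesssim D/N_l$, and then Lemma A.1(iii), to get

$$\|\widehat B_k-B_k\|\lesssim\log n\sum_{l>k}a_l^2\big(\sqrt{D/N_l}+J/N_l\big)\lesssim\theta^2\log^2n.$$

Thus, for unit vectors, $z^tB_kz\ge\frac12\theta^2\log^3n$ on $\mathcal E_k$, and $z^tB_kz\le2\theta^2\log^3n$ on $\mathcal E_k^\perp$. The first inequality and the trace bound control $\dim\mathcal E_k$. The second, with (A.2) and (A.3), controls the bias. $\square$

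**Proof of Theorem 2.1.** Work on the event of Lemma A.2, for both estimators. The ranges of the $Q_k$ are mutually orthogonal, and that of $Q_k$ is orthogonal to $\mathcal E_k$. Hence $|E_X\widehat\gamma-\gamma|\lesssim t_n$.

The rank of $Q_{k_0}$ is at most $D$. For $k>k_0$, the rank of $Q_k$ is at most $\sum_{l\ge k^-}\dim\mathcal E_l\lesssim a_k^2D_1/\theta^2$. By Cauchy–Schwarz over the levels, $\Omega=\mathrm{Cov}_X\widehat\gamma\preceq C\log n\sum_kQ_k/N_k$. Lemma A.1(iii) therefore gives

$$\|\Omega\|_F\lesssim\log n\Big(\frac{\sqrt D}n+\sum_{k>k_0}\frac{a_k\sqrt{D_1}}{\theta N_k}\Big)\lesssim t_n^2.$$

The same bounds hold for $\widehat\gamma'$, which is conditionally independent of $\widehat\gamma$. Writing $\mu,\mu'$ for the conditional means, we obtain

$$E_XT_n=|\gamma|^2+O(t_n|\gamma|+t_n^2),$$

$$\mathrm{Var}_XT_n=\operatorname{tr}(\Omega\Omega')+\mu^t\Omega'\mu+\mu'^t\Omega\mu'\lesssim t_n^4+t_n^2|\gamma|^2.$$

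Chebyshev's inequality and Lemma A.1(i) complete the proof. $\square$

**Proof of Corollary 2.2.** We have $t_n=o(\theta\log^3n)$. Since $\Gamma>4$, also $\theta\log^3n=o(n^{-2/\Gamma}\log^4n)$. Now apply Theorem 2.1. $\square$

We turn to the lower bounds, for which the notation of Section 2 is no longer needed, except for $x=(u,v)$. We perturb the design and the regression function jointly, as in Robins et al. (2009). Matching moments on small clusters of design points, and reweighting the prior to remove a normalising constant, are devices also used by Aronow and Lopatto (2026).

Let $\sigma\equiv1$ and $\varepsilon\sim N(0,1)$. Put

$$t=n^{-2/\Gamma-\eta/4},\qquad w=n^{-\eta/4},\qquad\Delta=wt,\qquad\lambda=n^2t^\Gamma=n^{-\eta\Gamma/4},\qquad h_b=t^{1/s_b}\ \ (b=1,2).$$

Choose $H\asymp t^{1/\beta}$ with $1/H$ an integer. Bumps of height $O(\Delta)$ and width $h_b$ or $H$ have Hölder norm $O(w)$, of order $s_b$ or $\beta$ respectively. So all regression functions below satisfy (C3).

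A *random model* is a random pair $(p,m)$ with $c_0^{-1/2}\le p\le c_0^{1/2}$ and $|m|\lesssim\Delta$. Reweight its law proportionally to $(\int p)^n$, and use $p/\int p$ as design density. Then (C1) holds. With respect to uniform covariates and standard normal responses, the resulting mixture has density proportional to

$$\mathcal L(x,y)=E\prod_{i=1}^np(x_i)\Lambda(y_i,m(x_i)),\qquad\Lambda(y,m)=e^{ym-m^2/2},\tag{A.4}$$

where $E$ refers to the original law. Under the mixture any $k$ covariates have joint density at most $c_0^k$, and $\max|Y_i|\le\log n$ with probability tending to one.

Call $x,x'$ *$b$-neighbours* if $x^{(b)}$ and $x'^{(b)}$ lie in a common cube $h_b(k+[-1,1)^{d_b})$, $k\in\mathbb Z^{d_b}$. A design point is *single* if no other design point is a 1-neighbour of it. Let $\mathcal S$ be the set of points that are not single.

Fix smooth functions $\psi_b$ supported in $(-1,1)^{d_b}$ with $\sum_k\psi_b^2(\cdot-k)=1$. With $\xi_k$ independent and uniform on $[-1,1]$, put

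$$\xi(u)=\sum_k\xi_k\psi_1(u/h_1-k).$$

Fix an integer $R\ge1$ with $(\Delta\log n)^{R+1}=O(n^{-2})$. For $|y|\le\log n$ and bounded $z$, the function $z\mapsto\Lambda(y,\Delta z)$ is then within $O(n^{-2})$ of its Taylor polynomial of degree $R$. The next lemma lets the design hide a signal from every single point.

**Lemma A.3** *There are polynomials $P_u(z,a)$, with degrees and coefficients bounded uniformly in $u$ and $n$, such that $P_u(z,0)=1$, $P_u(-z,-a)=P_u(z,a)$, and*

$$E\big[P_u(\xi(u),a)\,\pi(\xi(u)+a)\big]=E\,\pi(\xi(u))\tag{A.5}$$

*for every $a$ and every polynomial $\pi$ of degree at most $R$.*

**Proof.** The variable $\xi(u)$ is a linear combination of $2^{d_1}$ independent uniform variables, with coefficient vector on the unit sphere. By compactness, the Gram matrix of $1,\xi(u),\dots,\xi(u)^R$ is uniformly positive definite. So the corresponding orthonormal polynomials $\pi_0,\dots,\pi_R$ have bounded coefficients. Put

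$$P_u(z,a)=\sum_{j=0}^R\pi_j(z)\,E\pi_j(\xi(u)-a).$$

Then $E[P_u(\xi(u),a)\pi(\xi(u))]=E\pi(\xi(u)-a)$ for all $\pi$ of degree at most $R$, which is equivalent to (A.5). The other claims follow from orthogonality, the symmetry of $\xi(u)$, and $\pi_j(-z)=(-1)^j\pi_j(z)$. $\square$

If $\Gamma$ is one of the last three terms of (1.3), write $\Gamma=\nu_1+\omega$. By (1.3) and (C4), each of $2+d_1/(2\beta)$, $d/\beta$ and $\nu_2$ is at most $\Gamma/2$. Hence $\omega\le\nu_1$.

**Lemma A.4** *Let $\Gamma=\nu_1+\omega$ with $\omega\le\nu_1$. Let $\approx$ be a symmetric relation for which every set $\{x':x'\approx x\}$ has volume $\lesssim t^\omega$. Join two points of $\mathcal S$ if they are 1-neighbours or related by $\approx$. There is a constant $M$ such that, under any random model, all connected components have at most $M$ points with probability tending to one.*

**Proof.** A larger component contains a connected set of $M+1$ points. Add a 1-neighbour of each. This gives a connected set of $k\in[M+1,2M+2]$ points, each of which has a 1-neighbour in the set. A spanning forest of its 1-neighbour graph has at least $k/2$ edges, and extends to a spanning tree. Integrating out the leaves one at a time, the expected number of such trees is

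$$\lesssim n^kt^{\nu_1k/2+\omega(k/2-1)}=\lambda^{k/2}t^{-\omega}.$$

This tends to zero if $M$ is large enough. $\square$

The next lemma is needed only for the term $\nu_1+\nu_2$. Consider the random fields $\sum_k\epsilon_k\chi(x^{(b)}/h_b-k)$ of *type $b$*, where the $\epsilon_k$ are independent random signs. Denote their covariance kernel by $K_b$ if $\chi=\psi_b$, and by $K_b^0$ if $\chi=2^{-d_b/2}1_{[-1,1)^{d_b}}$. Both kernels equal one on the diagonal and vanish for points that are not $b$-neighbours. For $b$-neighbours, $K_b^0$ is a positive integer multiple of $2^{-d_b}$.

Call a set $C$ of at most $M$ points *peelable* if each point has a 1-neighbour in $C$, and every nonempty subset contains a point that has no 1-neighbour or no 2-neighbour in that subset. Here a point does not count as its own neighbour.

A *pattern* $G$ is a connected loopless multigraph on vertices $1,\dots,k$ with the following labels. Each edge $e$ carries one of the four kernels, denoted $K_e$, and each vertex meets an edge of type 1. Each vertex $l$ carries a fixed bounded function $f_l$. For $i\in C$ put

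$$F_G(i)=\sum\ \prod_{e=\{l,l'\}}K_e(x_{i_l},x_{i_{l'}})\prod_lf_l(x_{i_l}),$$

where the sum is over distinct $i_1,\dots,i_k\in C$ with $i_1=i$. Kernels act on vectors indexed by $C$ as matrices.

**Lemma A.5** *For every bounded function $r$ there are finite lists of patterns $\mathcal G_1,\mathcal G_2$, not depending on $n$, such that on every peelable set*

$$r=\sum_{b=1}^2\sum_{G\in\mathcal G_b}K_bF_G.$$

**Proof.** Let $\mathcal R$ be the vector space of functions of $(C,i)$, with $C$ peelable, that are sums of $F_G$ over a finite list not depending on $n$.

This space is closed under products. Indeed, split the double sum for $F_GF_{G'}$ according to which indices coincide. Each part belongs to the pattern obtained by identifying the corresponding vertices.

The space contains $\sum_{j\ne i}K_1^0(x_i,x_j)$, which takes values in a fixed finite set of positive numbers. Some polynomial without constant term equals one on this set. So $1\in\mathcal R$, and hence $r\in\mathcal R$.

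The space is also closed under $F\mapsto KF$, for each of the four kernels. Write $(KF)(i)=1(i)\sum_jK(x_i,x_j)F(j)$, join the patterns representing $1$ and $F$ by a new edge, and split the sum as before. If the new edge becomes a loop, its value is one and it is dropped.

Put $C_0=C$ and let $b(l)$ alternate between 1 and 2. Let $E_l$ consist of the points of $C_{l-1}$ without a $b(l)$-neighbour in $C_{l-1}$, and let $C_l=C_{l-1}\setminus E_l$. Since $C$ is peelable, $C_{2M}=\emptyset$. The indicator of $E_l$ is $1_{C_{l-1}}$ times a fixed polynomial in $K^0_{b(l)}1_{C_{l-1}}$. By induction, all these indicators lie in $\mathcal R$.

Set $r_{2M}=r$ and, going backwards,

$$r_{l-1}=r_l-K_{b(l)}(1_{E_l}r_l).$$

On $C_{l-1}$ the subtracted term equals $1_{E_l}r_l$, by the definition of $E_l$. So if $r_l$ vanishes on $C_l$, then $r_{l-1}$ vanishes on $C_{l-1}$. Hence $r_0=0$, and $r=\sum_lK_{b(l)}(1_{E_l}r_l)$ with $1_{E_l}r_l\in\mathcal R$. $\square$

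**Proof of Theorem 3.1.** It suffices to find a random model with $\delta(m)=0$ and one with $\delta(m)\gtrsim w\Delta$ whose mixtures have total variation distance tending to zero.

We use the following form of Ingster's second moment bound. Suppose that a random vector $\mu$ has coordinates $O(t)$, and that its coordinates are partitioned into groups $G$ such that changing the sign on any one group preserves its law. With $\mu'$ an independent copy, the $\chi^2$-divergence of the mixture of $N(\mu,I)$ from $N(0,I)$ satisfies

$$1+\chi^2=Ee^{\mu^t\mu'}=E\prod_G\cosh\Big(\sum_{i\in G}\mu_i\mu_i'\Big)\le\exp\Big(Ct^4\sum_G|G|^2\Big).\tag{A.6}$$

Let $\kappa\ne0$ be smooth and supported in $[1/4,3/4]$, with integral zero. For independent random signs $\zeta_c$, define

$$r_\zeta(x)=\sum_c\zeta_c\prod_{i\le d}\kappa(x_i/H-c_i),\qquad r_\zeta^*(x)=\sum_c\zeta_c\prod_{i\le d_1}\kappa(x_i/H-c_i)\prod_{i>d_1}\kappa(x_i).$$

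In this display $x_i$ denotes a coordinate, and $0\le c_i<1/H$ are integers. Both functions are orthogonal to the additive functions and have $L^2$-norm $\asymp1$.

*Case 1: $\Gamma=4+d/\beta$.* Take $p=1$, and compare $m=0$ with $m=\Delta r_\zeta$. Group the design points by cubes of side $H$. Since $\Gamma\le8$,

$$t^4E\sum|G|^2\le t^4(n+n^2H^d)\lesssim\sqrt\lambda+\lambda\to0.$$

Apply (A.6) conditionally on the design.

*Cases 2 and 3: $\omega=2+d_1/(2\beta)$ or $\omega=d/\beta$.* Let $f=ar_\zeta^*$ in Case 2 and $f=ar_\zeta$ in Case 3, where $a>0$ is a small constant. Under both hypotheses take

$$p(x)=P_u(\xi(u),f(x)).$$

Under the alternative take $m=\Delta(\xi+f)$. Under the null take $m=\Delta\xi'$, where $\xi'$ is an independent copy of $\xi$. The design has the same distribution under both mixtures, so we condition on it.

The variables $\xi_k,\xi_k'$ that affect a single point affect no other design point. Integrate them out, using (A.5) and Taylor expansion. Under either hypothesis, for $\max|y_i|\le\log n$,

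$$\mathcal L(x,y)=(1+O(n^{-1}))\prod_{i\notin\mathcal S}E\Lambda(y_i,\Delta\xi(u_i))\cdot E\prod_{i\in\mathcal S}p(x_i)\Lambda(y_i,m(x_i)).$$

Also $E\prod_{i\le n}p(x_i)=E\prod_{i\in\mathcal S}p(x_i)$. Thus, up to $o(1)$ in total variation, the responses at single points have the same law under both hypotheses and are independent of the others. The responses in $\mathcal S$ form a normal mixture, whose mixing law is that of $(m(x_i))_{i\in\mathcal S}$ reweighted by $\prod_{i\in\mathcal S}p(x_i)$.

Join two points of $\mathcal S$ if they are 1-neighbours or lie in the support of the same term of $f$. Let the groups $G$ be the connected components. Different groups depend on disjoint sets of the variables $\xi_k,\xi_k',\zeta_c$. Changing the signs of all variables of one group changes the sign of $m$ on that group, and leaves $p$ unchanged on $\mathcal S$ by Lemma A.3. So (A.6) applies under both hypotheses, and it remains to show that $t^4\sum|G|^2\to0$ in probability.

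We have $E|\mathcal S|\lesssim N:=n^2t^{\nu_1}=\lambda t^{-\omega}$. By (C4), $\omega\le4$, so $t^4N\le\lambda$.

In Case 3 the supports have volume $\lesssim t^\omega$. Lemma A.4 gives $\sum|G|^2\le M|\mathcal S|$ with probability tending to one, which suffices.

In Case 2, apply Lemma A.4 with the empty relation. The components of the 1-neighbour graph then have at most $M$ points, and diameter $O(h_1)$ in $u$. Since $\nu_1\ge\Gamma/2\ge d/\beta$, we have $s_1<\beta$ and $h_1=o(H)$. A component that meets the support of a term of $f$ therefore lies within the corresponding slab of width $H$. So two points of one group lie in the same 1-neighbour component or in the same slab.

There are at most $M|\mathcal S|$ ordered pairs of the first kind. Any other pair, together with a 1-neighbour of each of its points, gives four distinct points, and the expected number of these is $\lesssim N^2H^{d_1}$. Since $t^4N^2H^{d_1}\asymp\lambda^2$, Case 2 follows.

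*Case 4: $\omega=\nu_2$.* Let $r$ be the product of $\kappa$ over all $d$ coordinates. We hide the fixed interaction $w\Delta r$.

Apply Lemma A.4 with the 2-neighbour relation, and call the components *clusters*. Consider a set of $k\le M$ points, each having both a 1-neighbour and a 2-neighbour in the set. It has a forest of at least $k/2$ edges for each relation, and the two relations involve different coordinates. The expected number of such sets is therefore $\lesssim n^kt^{(\nu_1+\nu_2)k/2}=\lambda^{k/2}$. So with probability tending to one all clusters are peelable. Below, $C$ is a peelable cluster or a single point.

*Step 1: elementary models.* Let $G\in\mathcal G_b$ be a pattern from Lemma A.5, with $k$ vertices. Take independent fields $\xi$, $Z_0$ and $Z_e$, where $Z_0$ has kernel $K_b$ and $Z_e$ has the kernel of edge $e$. Put $U_l=f_l\prod_{e\ni l}Z_e$, with an extra factor $Z_0$ when $l=1$. For $\tau=(\tau_{-1},\tau_0,\dots,\tau_k)$ define

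$$p_\tau=P_u(\xi,\tau_0Z_0)\Big(1+\sum_{l=1}^k\tau_lU_l\Big),\qquad\mu_\tau=\tau_{-1}(\xi+\tau_0Z_0).$$

Add one further family of this form, with $k=0$ and $Z_0=-r$. For complex $z_i$ with $|z_i|\le1$, let

$$\Psi_\tau(z)=E\prod_{i\in C}p_\tau(x_i)e^{z_i\mu_\tau(x_i)}.$$

All fields are bounded. So $\log\Psi_\tau(z)$ is analytic and bounded in $\tau$ on a fixed complex polydisc around zero, uniformly in $n$, $C$ and $z$.

We compute its coefficient of $\tau_{-1}\tau_0\cdots\tau_k$. Regard $Z_0$ as an edge between the vertices 0 and 1 when $k\ge1$. By symmetry of the fields, $\Psi_\tau$ is unchanged when the parameters at both ends of an edge change sign. The graph is connected, so a squarefree monomial of $\Psi_\tau$ contains either all or none of $\tau_0,\dots,\tau_k$. The monomial $\tau_{-1}$ does not occur, as $E\xi=0$. Hence the required coefficient is the same for $\log\Psi_\tau$ as for $\Psi_\tau$.

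Integrating first over $\xi$ and then over the other fields, we find that this coefficient is $z^t\mathsf MK_bF_G$, where

$$\mathsf M_{ij}=1_{\{i=j\}}+E\big[\xi(u_i)\,\partial_aP_{u_j}(\xi(u_j),0)\big].$$

For the further family it is $-z^t\mathsf Mr$. These coefficients sum to zero over all families. For a cluster this is Lemma A.5. For a single point, (A.5) with $\pi(z)=1$ and $\pi(z)=z$ gives $\mathsf M=0$.

*Step 2: extracting the coefficient.* Fix a large integer $A$. By inverting a Vandermonde matrix, choose integers $n_0,\dots,n_A$ and $B\ge1$ with

$$\sum_{j=0}^An_jj^a=B\,1_{\{a=1\}}\qquad(0\le a\le A).$$

For a family with $k+2$ parameters, use the nodes $\tau=B^{-1}w^{1/(k+2)}\mathbf j$, $\mathbf j\in\{0,\dots,A\}^{k+2}$, with the integer weights $n_{\mathbf j}=\prod_ln_{j_l}$. The weighted sum over the nodes maps $\tau_{-1}\cdots\tau_k$ to $w$, and annihilates all other monomials of degree at most $A$. For large $A$, the weighted sum of $\log\Psi_\tau$ is therefore $w$ times the coefficient from Step 1, plus $O(n^{-2})$.

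For each family and node, take $|n_{\mathbf j}|$ independent copies of $(p_\tau,\mu_\tau)$. Let $p^+$ be the product of the $p_\tau$, and $\mu^+$ the sum of the $\mu_\tau$, over the copies with $n_{\mathbf j}>0$. Define $p^-$ and $\mu^-$ from those with $n_{\mathbf j}<0$. The number of copies is fixed, so $p^\pm\to1$ uniformly and $(p^\pm,\Delta\mu^\pm)$ are random models. By independence the transforms multiply, and so the transforms $\Psi^\pm$ of $(p^\pm,\mu^\pm)$ satisfy

$$\log\Psi^+(z)-\log\Psi^-(z)=O(n^{-2}).\tag{A.7}$$

Moreover, $\mu^\pm+a^\pm r$ is additive for nonrandom numbers $a^\pm=o(1)$. Their difference $a^+-a^-$ is the weighted sum of $\tau_{-1}\tau_0$ over the further family, which equals $w$.

*Step 3: comparing the mixtures.* Let $\max|y_i|\le\log n$, and let $\mathcal L_C^\pm$ be (A.4) restricted to $C$. Condition on all fields of type 2. The remaining variables at a single point $x_i$ are independent of those at all other points.

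For a polynomial $\pi$ of degree at most $R$, the conditional expectation of $p_\tau(x_i)\pi(\mu_\tau(x_i))$ does not depend on the conditioning. Indeed, integrating over $\xi$ removes $\tau_0Z_0$, by (A.5). Each $U_l$ then integrates to zero, since it contains a centred edge field of type 1. By conditional independence of the copies, the same holds for $p^\pm(x_i)\pi(\mu^\pm(x_i))$.

So each single point contributes a nonrandom factor, up to a relative error $O(n^{-2})$. Distinct clusters depend on disjoint sets of variables. Therefore

$$\mathcal L^\pm=(1+O(n^{-1}))\prod_C\mathcal L_C^\pm,$$

where the product is over clusters and single points.

For a standard normal vector $\mathsf Z$ we have $\mathcal L_C^\pm=E\Psi^\pm(\Delta(y+\mathrm i\mathsf Z))$. The integrand is bounded, and (A.7) applies to it outside an event of probability $O(n^{-2})$. Since $\mathcal L_C^\pm\asymp1$, we get $\mathcal L_C^+/\mathcal L_C^-=1+O(n^{-2})$. Hence $\mathcal L^+/\mathcal L^-=1+O(n^{-1})$ on a set whose probability tends to one under both mixtures. The ratio of their normalising constants then tends to one, and their total variation distance tends to zero.

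Finally, add $\Delta a^+r(X_i)$ to every response. This preserves total variation. The first model becomes additive, and the second becomes additive plus $w\Delta r$. $\square$

**Proof of Theorem 4.1.** Now put $t=n^{-3/(\nu_1+4+d/\beta)-\eta/4}$, and define $\Delta$, $h_1$, $H$ and $r_\zeta$ from $t$ as before. Take $p=1$ and the alternatives $m=\Delta r_\zeta$.

Fix the design. In the supremum norm for $u$, a single point is at distance at least $h_1$ from all other points. Using disjoint bumps, we can therefore find a function $g_\zeta(u)$ with $\|g_\zeta\|_{s_1}\le L$ that equals $m$ at the single points and zero on $\mathcal S$. The test has conditional rejection probability at most $\alpha$ under each $g_\zeta$, and hence under their mixture.

Both conditional mixtures factorise over the cubes of side $H$. In one cube, let $A$ and $B$ be the sums of $m(x_i)^2$ over the single points and over the other points, respectively. The likelihood ratio of the alternative mixture to the null mixture in this cube is

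$$e^{-B/2}\,\frac{\cosh(S+T)}{\cosh S}=e^{-B/2}(\cosh T+\tanh S\,\sinh T).$$

Under the null, $S$ and $T$ are independent, $S$ is an equal mixture of $N(\pm A,A)$, and $T\sim N(0,B)$. Since $E\tanh^2S\le\min(1,A+A^2)\le2A$, the second moment of the ratio is

$$\cosh B+E\tanh^2S\,\sinh B\le\exp\{2B(A+B)\}.$$

To bound $\sum B(A+B)$, count the pairs formed by a point of $\mathcal S$ and a point in the same cube. This gives

$$E\sum_{\text{cubes}}B(A+B)\lesssim t^4n^2t^{\nu_1}(1+nH^d)\asymp n^2t^{\nu_1+4}+n^3t^{\nu_1+4+d/\beta}.$$

The last term tends to zero by the choice of $t$. So does the first, because the assumptions give $\nu_1+4\ge2d/\beta$, and hence $\nu_1+4\ge\frac23(\nu_1+4+d/\beta)$. Thus the conditional total variation distance tends to zero in probability. The power, averaged over $\zeta$, is at most $\alpha+o(1)$. $\square$
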